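# Generic fixed points of projection-based consensus on spheres of every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration in which each agent on a unit sphere moves to the normalized weighted sum of its neighbors' states. For almost all weights, its fixed points are known to be consensus or antipodal configurations if the sphere is a circle or the graph is complete. On higher-dimensional spheres this is known to fail for certain strongly connected graphs. Our first result is that it holds in every dimension for each strongly connected graph on $n$ nodes in which $\deg^+(i)+\deg^-(j)\ge n-2$ whenever the edge $(i,j)$ is missing. The bound cannot be replaced by $n-3$, and the smallest strongly connected graph for which the conclusion fails has exactly six nodes. Our second result gives the same conclusion under a spectral condition. It covers expanders of bounded degree in each fixed dimension, and almost all directed graphs in all dimensions at once.

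## 1 Introduction

Agents that must agree on a phase or a direction have states on a circle or a sphere, where local averaging can stall in configurations other than consensus [3, 4]. For symmetric weights on spheres of dimension at least two, a gradient structure shows that such configurations are unstable [5]. This tool is not available for non-symmetric weights, and convergence results for directed graphs typically restrict the initial states [6].

Thunberg and Sidorenko [1] asked instead for which weights these configurations exist. Configurations in which all states agree up to sign are fixed points for all weights. Theorem 2 of [1], the main result of that paper, says that almost all weight matrices have no other fixed points in two cases. In the first, the ambient dimension is $d=2$ and the graph is strongly connected. In the second, $d$ is arbitrary and the graph is complete.

The same authors later showed that strong connectivity is not enough when $d\ge3$. For $d$ triangles sharing a node, a graph with $2d+1$ agents, an open set of weights has fixed points of rank $d$ [2, Theorem 2]. To our knowledge, the positive result for $d\ge3$ has not been extended beyond the complete graph. The difficulty is that the neighbors of an agent may span only a proper subspace. Some fixed point equations then become redundant, and the dimension count in [1] breaks down.

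This paper makes three contributions.

i) We replace completeness by the condition $\deg^+(i)+\deg^-(j)\ge n-2$ for all missing edges $(i,j)$, with no restriction on $d$ (Theorem 1). In particular, a strongly connected graph qualifies if all in- and out-degrees are at least $n/2-1$.

ii) We prove the same conclusion under a spectral condition (Theorem 2). It applies to random regular graphs of fixed degree at least $120d$, and to a fraction tending to one of all directed graphs for every $d$ simultaneously.

iii) We show that the bound in i) cannot be replaced by $n-3$, and that degrees of at least $n/2-4$ are insufficient for every $n\ge7$. The least number of agents in a strongly connected counterexample is six.

The proofs count parameters of a singular matrix attached to the fixed point, rather than parameters of the configuration. Several tools are borrowed. Expressing genericity through algebraic independence is customary in rigidity theory [8]. Revealing a matrix column by column is a standard device for the rank of random matrices, and entrywise products of subspaces are familiar from coding theory. Rank loci with prescribed zeros are studied algebraically in [9]. With $n$ in place of $n-2$, our degree condition is Woodall's condition for a Hamiltonian cycle [7], although his theorem is not used.

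Sections 2 and 3 introduce the notation and the algorithm. Section 4 develops the parameter count. Sections 5 and 6 contain contributions i) and ii), Section 7 gives the examples for iii), and Section 8 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops, where $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. If $(i,j)\in\mathcal E$, we say that $i$ listens to $j$. Put $\bar{\mathcal E}=\mathcal E\cup\{(i,i):i\in\mathcal V\}$ and
$$N_i^+=\{j:(i,j)\in\bar{\mathcal E}\},\qquad N_j^-=\{i:(i,j)\in\bar{\mathcal E}\}.$$
The out- and in-degrees are $\deg^+(i)=|N_i^+|-1$ and $\deg^-(j)=|N_j^-|-1$.

A real $n\times n$ matrix is *supported on* $\mathcal G$ if it vanishes outside $\bar{\mathcal E}$. Its entries indexed by $\mathcal E$ are its *edge entries*. Such a matrix is *generic* if its edge entries are algebraically independent over $\mathbb Q$. Genericity places no condition on signs or on the diagonal. We write $\mathcal A(\mathcal G)$ for the set of strictly diagonally dominant weight matrices. These are the matrices $A=[a_{ij}]$ supported on $\mathcal G$ with positive edge entries and $a_{ii}>\sum_{j\ne i}a_{ij}$ for all $i$.

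The submatrix of $L$ with rows $S$ and columns $T$ is $L[S,T]$. The entrywise product of vectors is $\odot$, the indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf 1=\mathbf 1_{\mathcal V}$.

Let $Z\subset\mathbb R^n$ be a subspace and $S\subset\mathcal V$. We write $Z(S)$ for the vectors of $Z$ that vanish outside $S$, and $Z|_S$ for the projection of $Z$ onto the coordinates in $S$. Put
$$\operatorname{rk}_Z(S)=\dim Z|_S=\dim Z-\dim Z(\mathcal V\setminus S).$$
The support $\operatorname{supp}Z$ is the set of coordinates that are nonzero for some vector of $Z$. A *basis set* of $Z$ is a set $B$ with $|B|=\operatorname{rk}_Z(B)=\dim Z$. Each element of $\operatorname{supp}Z$ belongs to some basis set. If $Z(S)=\{0\}$, then some basis set avoids $S$. We also define
$$Z^{(2)}=\operatorname{span}\{z\odot z':z,z'\in Z\}.$$

For finite families $u,v$ of real numbers, $\operatorname{td}(u)$ is the transcendence degree of $\mathbb Q(u)$ over $\mathbb Q$, and $\operatorname{td}(u\mid v)$ is that of $\mathbb Q(u,v)$ over $\mathbb Q(v)$. We use two elementary facts. First, $\operatorname{td}(u,v)=\operatorname{td}(v)+\operatorname{td}(u\mid v)$. Second, $\operatorname{td}(u\mid v)\le k$ if the vector $u$ lies in a $k$-dimensional subspace defined over $\mathbb Q(v)$.

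## 3 Consensus algorithm

For $A\in\mathcal A(\mathcal G)$ and $d\ge2$, the algorithm of [1] updates the states $x_i\in\mathbb S^{d-1}\subset\mathbb R^d$ by
$$x_i(k+1)=\frac{\sum_j a_{ij}x_j(k)}{\|\sum_j a_{ij}x_j(k)\|_2}.\tag{1}$$
A configuration is represented by the $n\times d$ matrix $X$ with rows $x_i^T$.

### 3.1 Fixed points and equilibria

For any $A$ supported on $\mathcal G$, call a configuration an *equilibrium* if there are real numbers $\mu_i$ with
$$\sum_{j\ne i}a_{ij}x_j=\mu_ix_i\qquad\text{for all }i.\tag{2}$$
If $A\in\mathcal A(\mathcal G)$, then (2) forces $|\mu_i|<a_{ii}$. In that case the equilibria are exactly the fixed points of (1), whose set we denote by $\mathcal F(A)$.

Equilibria are preserved by a common orthogonal transformation of the states. Let $\tilde{\mathcal C}$ be the set of configurations of rank one, that is, the consensus and antipodal configurations. All of them are equilibria.

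### 3.2 Collinear graphs

We call $\mathcal G$ *$d$-collinear* if there is a nonzero polynomial $\pi$ in the edge entries such that, in ambient dimension $d$,
$$\mathcal F(A)=\tilde{\mathcal C}\qquad\text{for all }A\in\mathcal A(\mathcal G)\text{ with }\pi(A)\ne0.$$
The exceptional weight matrices then form a nowhere dense set of measure zero.

**Lemma 1.** *If no generic matrix has an equilibrium of rank at least two in dimension $d$, then $\mathcal G$ is $d$-collinear.*

**Proof:** By the Tarski–Seidenberg theorem, the edge entries that admit such an equilibrium form a semialgebraic set. By assumption, this set lies in the union of the zero sets of the countably many nonzero rational polynomials, so it has measure zero. A semialgebraic set of measure zero lies in the zero set of a single nonzero polynomial. ∎

Since $n$ states span at most $n$ dimensions, a polynomial that works for $d=n$ works for all $d$.

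## 4 Properties of generic matrices

**Lemma 2.** *Let $A$ be generic and let $y$ be a finite family of real numbers. Suppose that, for each $i$, the edge entries in row $i$ satisfy $e_i$ independent homogeneous linear equations with coefficients in $\mathbb Q(y)$. Then $\sum_ie_i\le\operatorname{td}(y)$.*

**Proof:** The edge entries have transcendence degree $|\mathcal E|$. Hence $|\mathcal E|\le\operatorname{td}(y)+\sum_i(\deg^+(i)-e_i)$. ∎

The next lemma is the circle case of [1, Theorem 2], in the form that we need.

**Lemma 3.** *If $\mathcal G$ is strongly connected, a generic matrix has no equilibrium of rank two.*

**Proof:** Suppose that $X$ is one. We may assume that the states lie in $\mathbb R^2$ and that $x_1=(1,0)^T$. Up to sign they take $k\ge2$ values, so $\operatorname{td}(X)\le k-1$. Each of the $k$ classes contains a node $i$ that listens to another class. For this node, $\sum_{j\neq i}a_{ij}\det[x_i,x_j]=0$ is a nontrivial equation. This contradicts Lemma 2. ∎

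For $L$ supported on $\mathcal G$, define the *deficiency*
$$\operatorname{def}(L)=|\bar{\mathcal E}|-\operatorname{td}(L).$$
Throughout the paper we use the notation
$$K=\ker L,\qquad W=\ker L^T,\qquad c=\dim K=\dim W,$$
$$r_i=\operatorname{rk}_K(N_i^+),\qquad s_j=\operatorname{rk}_W(N_j^-).$$
Both main theorems compare an upper bound on the deficiency with a lower bound. The upper bound comes from the unit length of the states.

**Proposition 1.** *Let $X$ be an equilibrium in dimension $d$ of a generic matrix $A$, and let $D$ be the diagonal matrix with $(A-D)X=0$. Choose real numbers $\sigma_1,\dots,\sigma_n$ algebraically independent over $\mathbb Q(A)$, and put*
$$L=(A-D)\operatorname{diag}(\sigma_1,\dots,\sigma_n).$$
*Then $L$ is generic, $c\ge\operatorname{rank}X$, $\operatorname{supp}K=\mathcal V$, and*
$$\operatorname{def}(L)\le\min\{n,cd\},\qquad \operatorname{def}(L)\le\dim K^{(2)}\le\frac{c(c+1)}2.\tag{3}$$

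**Proof:** The edge entries of $A$ and the $\sigma_j$ are $|\bar{\mathcal E}|$ algebraically independent numbers, so $L$ is generic. The columns of $X'=\operatorname{diag}(\sigma)^{-1}X$ lie in $K$, and $X'$ has no zero row. This gives the claims about $c$ and $\operatorname{supp}K$.

Let $h$ be the sum of $z\odot z$ over the columns $z$ of $X'$. Since the states have unit length, $h_j=\sigma_j^{-2}$. Thus the $\sigma_j$ and the edge entries of $A$ are algebraic over $\mathbb Q(L,h)$. It follows that $|\bar{\mathcal E}|\le\operatorname{td}(L,h)$, that is,
$$\operatorname{def}(L)\le\operatorname{td}(h\mid L).$$
The spaces $K$ and $K^{(2)}$ are defined over $\mathbb Q(L)$. The vector $h$ has $n$ entries, is a polynomial function of $d$ vectors in $K$, and lies in $K^{(2)}$. These three facts bound $\operatorname{td}(h\mid L)$ by $n$, by $cd$, and by $\dim K^{(2)}$. Finally, $K^{(2)}$ is a linear image of the symmetric square of $K$. ∎

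For the lower bound, let $W_T=\ker(L[\mathcal V,T]^T)$ for $T\subset\mathcal V$.

**Proposition 2.** *Let $L$ be supported on $\mathcal G$ and let $T\subset\mathcal V$. Let $B_1\subset T$ be a basis set of $K(T)$, and let $B_2\subset\mathcal V\setminus T$ be a basis set of $K|_{\mathcal V\setminus T}$. Then*
$$\operatorname{def}(L)\ge\sum_{j\in B_1}\operatorname{rk}_{W_T}(N_j^-)+\sum_{j\in B_2}s_j.\tag{4}$$
*If equality holds, the entries $L_{ij}$ with $(i,j)\in\bar{\mathcal E}$ and $j\notin B_1\cup B_2$ are algebraically independent.*

**Proof:** Put $J=\mathcal V\setminus(B_1\cup B_2)$. For each $j\in B_1$, some vector in $K(T)$ equals one at $j$ and zero on the rest of $B_1$. Hence the columns indexed by $T\setminus B_1$ span the column space of $L[\mathcal V,T]$. In the same way, each column in $B_2$ is a combination of columns outside $B_2$, and therefore of columns in $J$. Consequently $W_T$ and $W$ are both defined over $\mathbb Q(L[\mathcal V,J])$.

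View column $j$ as a vector indexed by $N_j^-$. It is orthogonal to $W_T|_{N_j^-}$ if $j\in B_1$, and to $W|_{N_j^-}$ if $j\in B_2$. Thus
$$\operatorname{td}(L)\le\operatorname{td}(L[\mathcal V,J])+\sum_{j\in B_1}\big(|N_j^-|-\operatorname{rk}_{W_T}(N_j^-)\big)+\sum_{j\in B_2}\big(|N_j^-|-s_j\big).$$
The first term is at most $\sum_{j\in J}|N_j^-|$, with equality exactly when the stated entries are algebraically independent. ∎

Proposition 2 also applies to $L^T$ and the reversed graph. With $T=\emptyset$ it gives
$$\operatorname{def}(L)\ge\sum_{i\in B}r_i\qquad\text{for every basis set }B\text{ of }W.\tag{5}$$

## 5 Graphs satisfying a degree condition

### 5.1 Main result

**Theorem 1.** *Let $\mathcal G$ be strongly connected and suppose that*
$$\deg^+(i)+\deg^-(j)\ge n-2\qquad\text{for all }(i,j)\notin\bar{\mathcal E}.\tag{6}$$
*Then every equilibrium of a generic matrix has rank one. In particular, $\mathcal G$ is $d$-collinear for every $d\ge2$, with a polynomial $\pi$ that does not depend on $d$.*

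**Proof:** See Appendix A.1. ∎

For the complete graph, condition (6) is vacuous, and we recover case ii) of [1, Theorem 2]. Strong connectivity cannot be omitted. Two disjoint complete graphs satisfy (6), and each can be in consensus at its own point.

### 5.2 Consequences

**Corollary 1.** *Every strongly connected graph with at most five nodes is $d$-collinear for every $d\ge2$.*

**Proof:** Condition (6) holds if $n\le4$. It also holds if $n=5$ and all out-degrees are at least two.

In the remaining case, some node $i$ listens only to one node $k$. At an equilibrium of a generic matrix we then have $x_i=\varepsilon x_k$ with $\varepsilon=\pm1$. Delete $i$ and replace $a_{lk}$ by $a_{lk}+\varepsilon a_{li}$ for each $l\ne i,k$. The result is a generic matrix for the strongly connected four-node graph obtained by merging $i$ with $k$. The remaining states form an equilibrium of this matrix, so they have rank one by Theorem 1. Lemma 1 completes the proof. ∎

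The next corollary extends the conclusion of [1, Theorem 1] to non-symmetric weights on these graphs and on those of Section 6. A fixed point is *unstable* if the differential of (1) there has an eigenvalue of modulus greater than one.

**Corollary 2.** *Let $\mathcal G$ be strongly connected and $d$-collinear, and let $A\in\mathcal A(\mathcal G)$ satisfy $\pi(A)\ne0$. Then every non-consensus fixed point is unstable. If also $a_{ii}>\sqrt2\sum_{j\ne i}a_{ij}$ for all $i$, the initial configurations from which (1) converges to a non-consensus point have measure zero.*

**Proof:** A fixed point has the form $x_i=\varepsilon_ie$ with $\varepsilon_i=\pm1$. Using one basis of $e^\perp$ for all agents, the differential is $D^{-1}A\otimes I_{d-1}$, where $D$ is diagonal and $D_{ii}=\sum_ja_{ij}\varepsilon_i\varepsilon_j>0$. The matrix $D^{-1}A$ is nonnegative and irreducible, with row sums at least one. If the signs are not all equal, some row sum exceeds one, and so does the Perron root.

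Under the additional condition, the differential of (1) is invertible everywhere [1, Proposition 1]. For a $C^1$ map of a manifold with this property, the points whose orbits converge to unstable fixed points have measure zero [15, Theorem 2]. ∎

The corollary does not assert that trajectories converge. Attracting rotating motions occur even on the complete graph [2, Theorem 3].

## 6 Graphs satisfying a spectral condition

### 6.1 Main result

Define
$$\lambda(\mathcal G)=\min_P\big\|P-\tfrac1n\mathbf 1\mathbf 1^T\big\|_2,$$
where $P$ ranges over the matrices supported on $\mathcal G$ whose row and column sums are all at least one. Requiring the sums to equal one gives the best per-step convergence factor of linear averaging on $\mathcal G$ [12]. That factor is therefore an upper bound for $\lambda(\mathcal G)$.

**Theorem 2.** *Let $d\ge2$ and $\nu=\min\{d,\lceil\sqrt n\,\rceil\}$. If*
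$$30\,\nu\,\lambda(\mathcal G)^2\le1,\tag{7}$$
*then $\mathcal G$ is $d$-collinear.*

**Proof:** See Appendix A.2. ∎

### 6.2 Expanders and random graphs

**Corollary 3.**

*i) Let $\mathcal G$ be symmetric and $k$-regular with $k\ge120d$. If all adjacency eigenvalues but one have modulus at most $2\sqrt k$, then $\mathcal G$ is $d$-collinear. In particular, for fixed $k\ge120d$, a uniformly random $k$-regular graph is $d$-collinear with probability tending to one as $n\to\infty$.*

*ii) There is an absolute constant $C$ with the following property. If each directed edge is present independently with probability $p$, and $np\ge C\nu\log n$, then $\mathcal G$ is $d$-collinear with probability tending to one.*

*iii) The fraction of directed graphs on $\mathcal V$ that are $d$-collinear for every $d\ge2$ tends to one as $n\to\infty$.*

**Proof:** Let $M$ be the adjacency matrix.

i) The choice $P=M/k$ gives $\lambda(\mathcal G)\le2/\sqrt k$. Friedman's theorem [13] states that, for fixed $k\ge3$ and $\epsilon>0$, the nontrivial eigenvalues of a random $k$-regular graph have modulus at most $2\sqrt{k-1}+\epsilon$ with probability tending to one.

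ii) By the Chernoff and matrix Bernstein inequalities [14], with probability tending to one all degrees equal $np+O(\sqrt{np\log n})$, and $\|M-p\mathbf 1\mathbf 1^T\|_2=O(\sqrt{np\log n})$. The implied constants are absolute. Dividing $M$ by the smallest in- or out-degree gives $\lambda(\mathcal G)^2=O(\log n/(np))$. Hence (7) holds if $C$ is large.

iii) Apply ii) with $p=1/2$ and $d=n$. ∎

In i), the weights on opposite edges vary independently, as they do throughout the paper. For fixed $d$, the density in ii) is within a constant factor of the threshold for strong connectivity.

## 7 Examples

Call a graph *exceptional* if a nonempty open subset of $\mathcal A(\mathcal G)$ admits fixed points of rank three on $\mathbb S^2$. Such a graph is not $d$-collinear for any $d\ge3$.

**Proposition 3.** *There are strongly connected exceptional graphs of each of the following kinds.*

*i) $n=6$, and $\deg^+(i)+\deg^-(j)\ge n-3$ for all $(i,j)\notin\bar{\mathcal E}$.*

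*ii) $n\ge7$ is arbitrary, and $\deg^+(i)+\deg^-(j)\ge n-5$ for all $(i,j)\notin\bar{\mathcal E}$.*

*iii) $n\ge7$ is arbitrary, and all in- and out-degrees are at least $n/2-4$.*

**Proof:** See Appendix A.3. ∎

Part i) shows that Theorem 1 is false with $n-3$ in place of $n-2$. Together with Corollary 1, it also shows that six is the least number of nodes of a strongly connected graph that is not $d$-collinear, for each $d\ge3$. Parts ii) and iii) show that restricting to large $n$ could improve the degree bounds only by a small additive constant.

## 8 Conclusions

For generic weights, the absence of fixed points other than consensus and antipodal configurations extends well beyond the circle and the complete graph. It holds in every dimension under the degree condition (6), and it holds for expanders and for almost all directed graphs.

These conditions are sufficient and do not characterize the $d$-collinear graphs. The bound $n-2$ is optimal as a statement for all $n$, but we have not decided whether $n-3$ or $n-4$ suffices for large $n$. We also do not know whether the factor $\nu$ in (7) is necessary.

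## References

[1] J. Thunberg and G. Sidorenko. Projection-based discrete-time consensus on the unit sphere. arXiv:2601.11439, 2026.

[2] G. Sidorenko and J. Thunberg. Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341, 2026.

[3] F. Dörfler and F. Bullo. Synchronization in complex networks of phase oscillators: A survey. *Automatica*, 50(6):1539–1564, 2014.

[4] R. Sepulchre. Consensus on nonlinear spaces. *IFAC Proceedings Volumes*, 43(14):1029–1039, 2010.

[5] J. Markdahl, J. Thunberg, and J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Transactions on Automatic Control*, 63(6):1664–1675, 2018.

[6] J. Zhang and J. Zhu. Exponential synchronization of the high-dimensional Kuramoto model with identical oscillators under digraphs. *Automatica*, 102:122–128, 2019.

[7] D. R. Woodall. Sufficient conditions for circuits in graphs. *Proceedings of the London Mathematical Society* (3), 24:739–755, 1972.

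[8] R. Connelly. Generic global rigidity. *Discrete & Computational Geometry*, 33:549–563, 2005.

[9] A. Conca and V. Welker. Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties. arXiv:1801.07916, 2018.

[10] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. arXiv:1408.5099, 2014.

[11] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134:335–361, 1998.

[12] L. Xiao and S. Boyd. Fast linear iterations for distributed averaging. *Systems & Control Letters*, 53:65–78, 2004.

[13] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195(910), 2008.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

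## A Proofs

### A.1 Proof of Theorem 1

Suppose that a generic matrix $A$ has an equilibrium $X$ of rank at least two. By Lemma 3, the rank is at least three. Let $L$ be the matrix from Proposition 1, so that $c\ge3$.

Put $T_i=\mathcal V\setminus N_i^+$ and $S_j=\mathcal V\setminus N_j^-$. For $(i,j)\notin\bar{\mathcal E}$, define
$$\rho(i,j)=\big(n-|S_j|-|T_i|\big)+\operatorname{rank}L[S_j,T_i].\tag{8}$$
The term in parentheses equals $\deg^+(i)+\deg^-(j)+2-n$. It is nonnegative by (6).

**Lemma 4.** *We have $\rho(i,j)\ge1$ for all $(i,j)\notin\bar{\mathcal E}$.*

**Proof:** Suppose that $\rho(i,j)=0$, and write $S=S_j$ and $U=N_i^+$. Then $|S|=|U|$ and $L[S,\mathcal V\setminus U]=0$. Edge entries are nonzero, so nodes in $S$ listen only to nodes in $U$. For $k\in S$ we have $(k,j)\notin\bar{\mathcal E}$, and (6) gives
$$\deg^+(k)\ge n-2-\deg^-(j)=|U|-1.$$
The set $S$ contains $i$ but not $j$, so some edge leaves it. Hence $S\ne U$, and $S\setminus U$ is nonempty.

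Let $m$ be the dimension of the span of the states $x_l$, $l\in U$. After an orthogonal transformation, these states lie in $\mathbb R^m$ and $x_i$ is the first coordinate vector. The family $y$ of their coordinates then satisfies
$$\operatorname{td}(y)\le(|U|-1)(m-1).$$
We count the linear equations over $\mathbb Q(y)$ on the edge entries of each row $k\in S$.

- If $k\in S\cap U$, then $k$ listens to all of $U\setminus\{k\}$. The condition $\sum_{l\ne k}a_{kl}(I_m-x_kx_k^T)x_l=0$ gives $m-1$ independent equations.
- If $k\in S\setminus U$, then $L_{kk}=0$, so $\sum_{l\ne k}a_{kl}x_l=0$. Node $k$ listens to at least one node, and to all but at most one node of $U$. This gives at least $\max\{m-1,1\}$ independent equations.

The total is at least $|U|(m-1)$ if $m\ge2$, and at least one if $m=1$. In both cases it exceeds $\operatorname{td}(y)$, contrary to Lemma 2. ∎

Let $R=\operatorname{supp}W$. Let $r$ be the smallest of the numbers $r_i$ with $i\in R$ and $s_j$ with $j\in\mathcal V$, and put $q=c-r$. Call a row $i$ *minimal* if $i\in R$ and $r_i=r$. Call a column $j$ *minimal* if $s_j=r$. At least one row or column is minimal.

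**Step 1: the bounds on the deficiency coincide.** Let $i$ be a minimal row and put $T=T_i$. Then $\dim K(T)=q$ and $\dim K|_{\mathcal V\setminus T}=r$. For $j\in T$,
$$\begin{aligned}\operatorname{rk}_{W_T}(N_j^-)&=\dim W_T-\dim W_T(S_j)\\&=(n-|T|+q)-\big(|S_j|-\operatorname{rank}L[S_j,T]\big)\\&=q+\rho(i,j).\end{aligned}$$
For every choice of $B_1$ and $B_2$ in Proposition 2, Lemma 4 now gives
$$\operatorname{def}(L)\ge\sum_{j\in B_1}\big(q+\rho(i,j)\big)+\sum_{j\in B_2}s_j\ge q(q+1)+r^2.\tag{9}$$
If $j$ is a minimal column, the same argument for $L^T$ and the set $S_j$ gives
$$\operatorname{def}(L)\ge\sum_{i\in B_1}\big(q+\rho(i,j)\big)+\sum_{i\in B_2}r_i\ge q(q+1)+r^2.\tag{10}$$
Here $B_1$ is any basis set of $W(S_j)$, and $B_2\subset R$ is any basis set of $W|_{N_j^-}$.

Since $c=q+r$,
$$q(q+1)+r^2=\frac{c(c+1)}2+\frac{(r-q)(r-q-1)}2.$$
The last term is nonnegative because $r-q$ is an integer. Comparison with (3) shows that equality holds throughout (9) and (10), for every minimal row or column and every choice of basis sets. It also shows that $r\in\{q,q+1\}$ and $\dim K^{(2)}=c(c+1)/2$. As $c\ge3$, we obtain
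$$q\ge1,\qquad r\ge2,\qquad c\le2r.$$

The value of $\dim K^{(2)}$ means that the entrywise product is injective on the symmetric square of $K$. Therefore
$$z\odot z'\ne0\qquad\text{for all nonzero }z,z'\in K.\tag{11}$$
In particular, every nonzero $z\in K$ has at least $c\ge3$ nonzero entries. Otherwise some nonzero $z'\in K$ would vanish on its support.

**Step 2: all columns and all rows in $R$ are minimal.** Let $i$ be a minimal row. Since $\operatorname{supp}K=\mathcal V$, any $j\in N_i^+$ can be included in $B_2$. Equality in (9) then shows that column $j$ is minimal. Similarly, equality in (10) shows that if column $j$ is minimal, so is each row in $N_j^-\cap R$. In particular, a minimal column exists.

Let $R_1$ be the set of minimal rows and $R_2=R\setminus R_1$. We have shown that $N_j^-\cap R$ lies in $R_1$ if column $j$ is minimal, and in $R_2$ otherwise. Thus each equation $(w^TL)_j=0$, for $w\in W$, involves only one of these two sets. It follows that
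$$W=W(R_1)\oplus W(R_2).$$
A minimal column gives $\dim W(R_1)\ge r$. A nonminimal column would give $\dim W(R_2)>r$, contrary to $c\le2r$. Hence all columns are minimal. Since $i\in N_i^-$, every row $i\in R$ is minimal too.

**Step 3: comparison of rows.** For $i\in R$, put $K_i=K(T_i)$. This is the $q$-dimensional space of vectors in $K$ that vanish on $N_i^+$. We claim that
$$i\in R,\quad j\in\operatorname{supp}K_i,\quad k\in\operatorname{supp}W(S_j)\quad\Longrightarrow\quad K_k=K_i.\tag{12}$$

We first record two consequences of equality in (9) for row $i$. The index $j$ can be included in $B_1$, so $\rho(i,j)=1$. By (8),
$$\operatorname{rank}L[S_j,T_i]\le1.\tag{13}$$
Moreover, no nonzero vector of $K$ is supported on two coordinates. Hence $B_1$ can be chosen to avoid any one or two given elements of $T_i$, while $B_2$ always avoids $T_i$. By the equality case of Proposition 2, the entries indexed by $\bar{\mathcal E}$ in any one or two columns of $T_i$ are algebraically independent. In particular, they are nonzero.

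Suppose now that there is an index $l\in N_k^+\cap\operatorname{supp}K_i$. Then $L_{kl}\ne0$. Choose $z\in K_i$ with $z_l\ne0$, and $w\in W(S_j)$ with $w_k\ne0$. Since $(Lz)_k=0$, there is $l'\in T_i\setminus\{l\}$ with $L_{kl'}\ne0$. Since $(w^TL)_l=0$, there is $k'\in S_j\setminus\{k\}$ with $L_{k'l}\ne0$. Whether or not $(k',l')\in\bar{\mathcal E}$, the minor
$$L_{kl}L_{k'l'}-L_{kl'}L_{k'l}$$
is a nonzero polynomial in algebraically independent numbers. It is therefore nonzero, which contradicts (13).

Thus $K_i$ vanishes on $N_k^+$, so $K_i\subset K_k$. Since $k\in R$, both spaces have dimension $q$. This proves (12).

**Step 4: conclusion.** Let $i,i'\in R$. By (11), the supports of $K_i$ and $K_{i'}$ share an index $j$. Since $\dim W(S_j)=c-s_j=q\ge1$, there is an index $k\in\operatorname{supp}W(S_j)$. Then (12) gives $K_i=K_k=K_{i'}$. So the spaces $K_i$, $i\in R$, all equal one nonzero space.

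Let $j$ be in the support of this space. Since $s_j=r>0$, there is a row $i\in R\cap N_j^-$. But then $j\in N_i^+$, and $K_i$ vanishes at $j$. This contradiction proves the first assertion of the theorem. The second follows from Lemma 1 with $d=n$. ∎

### A.2 Proof of Theorem 2

Suppose that a generic matrix has an equilibrium of rank at least two in dimension $d$. Let $L$ be the matrix from Proposition 1, so that $c\ge2$. Let $P$ attain $\lambda=\lambda(\mathcal G)$, and put
$$\Delta=(1-\sqrt2\,\lambda)\,n/2.$$
Since $\nu\ge2$, condition (7) gives $\sqrt2\lambda\le30^{-1/2}$. As $30(1-30^{-1/2})^2>20$, it follows that
$$\frac{\lambda^2n^2}{\Delta^2}=\frac{4\lambda^2}{(1-\sqrt2\lambda)^2}<\frac1{5\nu}.\tag{14}$$

**Lemma 5.** *Every nonzero vector in $K$ or $W$ has more than $\Delta$ nonzero entries.*

**Proof:** Let $z\in K$ have support $T\neq\emptyset$. Scale $z$ so that one entry equals one, which gives $\operatorname{td}(z)\le|T|-1$. For each node $i\notin T$ that listens to a node of $T$, the equation $(Lz)_i=0$ is a nontrivial equation on the edge entries of row $i$. By Lemma 2 there are fewer than $|T|$ such nodes. Hence $N=\bigcup_{j\in T}N_j^-$ satisfies $|N|<2|T|$. Since the column sums of $P$ are at least one,
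$$|T|\le\mathbf 1_N^TP\mathbf 1_T\le\frac{|N||T|}n+\lambda\sqrt{|N||T|}<|T|\Big(\frac{2|T|}n+\sqrt2\lambda\Big).$$
Thus $|T|>\Delta$. For $W$, apply the same argument to $L^T$ and $P^T$. ∎

The first half of the next proof is a version of the leverage score reweighting of Cohen et al. [10]. We obtain it by minimizing a log-determinant, following Barthe [11].

**Lemma 6.** *Every subspace $Z\subset K$ of dimension $m\ge1$ satisfies*
$$\sum_{i=1}^n\big(m-\operatorname{rk}_Z(N_i^+)\big)\le\frac{\lambda^2n^2m^2}{\Delta}.$$

**Proof:** Let $u_j^T$ be the rows of an $n\times m$ matrix whose columns form a basis of $Z$. Fix $\tau>m/\Delta$. For $t\in[0,\infty)^n$, put
$$M(t)=\sum_je^{-t_j}u_ju_j^T,\qquad\varphi(t)=\log\det M(t)+\tau\sum_jt_j.$$
Fewer than $\Delta$ indices satisfy $t_j>\|t\|_1/\Delta$. By Lemma 5, some basis set of $Z$ avoids these indices. The Cauchy–Binet formula therefore gives
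$$\varphi(t)\ge(\tau-m/\Delta)\|t\|_1-C_0,$$
where $C_0$ does not depend on $t$. So $\varphi$ attains a minimum, and its partial derivatives are nonnegative there.

At a minimizer $t$, put $y_j=e^{-t_j/2}M(t)^{-1/2}u_j$. Since $\partial\varphi/\partial t_j=\tau-\|y_j\|_2^2$, we have
$$\sum_jy_jy_j^T=I_m,\qquad\|y_j\|_2^2\le\tau.$$
Consider the symmetric matrices
$$H_i=n\sum_j\big(P_{ij}-\tfrac1n\big)y_jy_j^T.$$
The matrix $H_i+I_m=n\sum_{j\in N_i^+}P_{ij}y_jy_j^T$ has rank at most $\operatorname{rk}_Z(N_i^+)$. Thus $-1$ is an eigenvalue of $H_i$ with multiplicity at least $m-\operatorname{rk}_Z(N_i^+)$. Applying the definition of $\lambda$ to each of the $m^2$ matrix entries gives
$$\sum_i\big(m-\operatorname{rk}_Z(N_i^+)\big)\le\sum_i\|H_i\|_F^2\le\lambda^2n^2\sum_j\|y_j\|_2^4\le\lambda^2n^2\tau m.$$
Now let $\tau$ decrease to $m/\Delta$. ∎

Take any subspace $Z\subset K$ of dimension $m\ge1$. By Lemma 6 and (14), fewer than $\Delta$ nodes satisfy $m-\operatorname{rk}_Z(N_i^+)>m^2/(5\nu)$. By Lemma 5, some basis set of $W$ avoids these nodes. Since $r_i\ge\operatorname{rk}_Z(N_i^+)$, inequality (5) yields
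$$\operatorname{def}(L)\ge c\Big(m-\frac{m^2}{5\nu}\Big)\qquad\text{for }1\le m\le c.\tag{15}$$

If $c\ge2\nu$, take $m=2\nu$. Then (15) gives $\operatorname{def}(L)>c\nu$. Either $c\nu=cd$, or $\nu=\lceil\sqrt n\,\rceil$ and $c\nu\ge2\nu^2>n$. Both cases contradict (3).

If $2\le c<2\nu$, take $m=c$. We have $5\nu(c-1)>2c^2$. For $c=2$ this follows from $\nu\ge2$, and for $c\ge3$ it follows from $2\nu\ge c+1$. Hence (15) gives $\operatorname{def}(L)>c(c+1)/2$, which again contradicts (3). Lemma 1 completes the proof. ∎

### A.3 Proof of Proposition 3

It suffices to find equilibria of rank three in $\mathbb R^3$ for an open set of positive edge entries. The diagonal can then be any strictly dominant one.

The building block is a pair of agents attached to a leader, as in the triangles of [2, Section 3]. Suppose that agent $u$ puts total weight $\alpha$ on agents with a common state $e$, and weight $\beta$ on agent $v$. Suppose that $v$ puts total weight $\gamma$ on agents with state $e$, and weight $\delta$ on $u$. Let the unit vector $x_u$ and the vector $x_v$ satisfy
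$$x_u^Te=g:=\frac{\beta^2\gamma^2/\alpha^2-\gamma^2-\delta^2}{2\gamma\delta},\qquad x_v=-\frac{\alpha}{\beta\gamma}(\gamma e+\delta x_u).\tag{16}$$
Then $x_v$ is a unit vector parallel to $\gamma e+\delta x_u$, and $\alpha e+\beta x_v=-(\alpha\delta/\gamma)x_u$. So (2) holds at $u$ and at $v$. At the *reference weights* $(\alpha,\beta,\gamma,\delta)=(1,\sqrt2,1,1)$ we have $g=0$.

**i)** Take nodes $u_k,v_k$ with $k\in\mathbb Z/3\mathbb Z$. Let $u_k$ and $v_k$ listen to each other and to $u_{k+1}$. This graph is strongly connected. Its out-degrees equal two and its in-degrees are at least one.

Near the reference weights, the numbers $g_1,g_2,g_3$ of the three pairs are small. The symmetric $3\times3$ matrix with unit diagonal and entries $g_k$ in positions $(k,k+1)$ is then positive definite. Choose $x_{u_1},x_{u_2},x_{u_3}$ with this Gram matrix, and define $x_{v_k}$ by (16) with $e=x_{u_{k+1}}$. This is an equilibrium of rank three.

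**ii) and iii)** We enlarge the seven-agent graph of [2]. Take three pairs $u_k,v_k$, a set $\mathcal P$ of $n_1\ge1$ nodes containing a distinguished node $o$, and a set $\mathcal Q$ of $n_2\ge0$ nodes. Thus $n=n_1+n_2+6$. The edges are as follows.

- Every node listens to all nodes of $\mathcal P$ other than itself.
- The two members of each pair listen to each other.
- Every node of $\mathcal Q\cup\{o\}$ listens to all other nodes.

The graph is strongly connected, with out-degrees at least $n_1-1$ and in-degrees at least $n_2$. If $n_2=0$, each missing edge ends at a node of in-degree two, which gives the bound in ii). The choice $n_1-1=\lfloor(n-7)/2\rfloor$ and $n_2=\lceil(n-7)/2\rceil$ gives the bound in iii).

Place all of $\mathcal P$ at a unit vector $e$, and let $\Pi=I_3-ee^T$. For unit vectors $y_k\perp e$, put $x_{u_k}=g_ke+\sqrt{1-g_k^2}\,y_k$ and define $x_{v_k}$ by (16). Then (2) holds at the pairs and on $\mathcal P\setminus\{o\}$. Pair $k$ contributes $\tau_ky_k$ to $\Pi\sum_la_{ol}x_l$, where
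$$\tau_k=\sqrt{1-g_k^2}\,\Big(a_{ou_k}-a_{ov_k}\frac{\alpha_k\delta_k}{\beta_k\gamma_k}\Big).$$
For $j\in\mathcal Q$, put $\xi_j=\sum_{l\ne j}a_{jl}x_l$. When $x_j$ and $\xi_j$ are close to $e$ for all $j\in\mathcal Q$, the remaining equilibrium conditions are
$$\sum_{k=1}^3\tau_ky_k+\sum_{j\in\mathcal Q}a_{oj}\Pi x_j=0,\qquad \Pi x_j-\frac{\Pi\xi_j}{\|\xi_j\|_2}=0\quad(j\in\mathcal Q).\tag{17}$$

Consider the following nonnegative edge entries. Give the pairs their reference weights, and set $a_{ou_k}=2$ and $a_{ov_k}=\sqrt2$, so that $\tau_k=1$. Give the edges within $\mathcal P$ weight one. For $j\in\mathcal Q$, set $a_{jo}=1$, and set $a_{oj}$ and the other edge entries of row $j$ to zero.

For these weights, (17) is solved by $x_j=e$ for $j\in\mathcal Q$ and by vectors $y_1,y_2,y_3$ at mutual angles $2\pi/3$. Keep $y_1$ fixed. The Jacobian of (17) with respect to the angles of $y_2,y_3$ and the coordinates $\Pi x_j$ is block diagonal. Its first block has as columns the rotations of $y_2$ and $y_3$ by $\pi/2$, which are linearly independent. The other blocks are identities.

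By the implicit function theorem, a solution exists for all real edge entries in a neighborhood of the chosen ones, and it has rank three if the neighborhood is small. This neighborhood meets the positive orthant in a nonempty open set. ∎
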